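# Selective Shepherding Control within a Noisy Mean-Field Swarm: A Logarithmic Strength Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selective guidance, a repelling agent (shepherd) must act on chosen members of a swarm of identical agents (sheep). This study determines how many sheep can be selected, and how fast, under Brownian noise. We use the planar attraction–repulsion model of Deng, Li, Ogura, and Wakamiya, with the interactions averaged over the swarm and independent noise added. Let $\gamma\ge1$ be the ratio of the shepherd's gain to the diffusion coefficient. Suppose that $k$ targets, with $k$ large, are initially mixed at random among $N\ge2k$ sheep in a fixed disk. If $\gamma\le c\log k$, then the expected separation of the targets from the other sheep, measured at a fixed resolution, stays small at all times $t\ge1$. This holds for every feedback law, whatever its speed and information. If $\gamma\ge C\log k$, an explicit law with speed $O(\gamma^6)$ extracts the targets and gathers them near the origin. When $\gamma$ is a large multiple of $\log k$, the minimal separation time is $k$ up to logarithmic factors. All constants are independent of $N$.

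## I. Introduction

A group of animals or small robots can be steered by one external agent that its members avoid. This mechanism, called *shepherding*, has mostly been studied as a way to move a whole swarm [3]. Applications to micro- and nano-robotic swarms also call for *selective guidance*, in which only prescribed members are brought to the goal.

Several results are available for deterministic agents. Licitra et al. [4] herd several targets by switching among them. Deng et al. [1] considered one target inside an attraction–repulsion swarm, and gave a collision-free condition and a controller with a local guarantee. In [2], the same authors proposed an algorithm that separates one target from a swarm, and left a performance guarantee open. For a related system, Dorsz and Glass [5] proved that one fast vortex exactly controls any number of point vortices. Thus, without noise, the number of agents need not be an obstacle.

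However, small agents are subject to thermal noise. For noisy swarms, Lama and di Bernardo [6] studied how many herders are needed to confine a population, and Maffettone et al. [7] studied which densities leaders can produce. These objectives do not distinguish individuals. In statistical physics, particular feedback ratchets are known to lose their advantage for many particles [8], and rate bounds are known for particular Maxwell demons [9]. We are not aware of a limit on selection among identical noisy agents that covers all feedback laws.

In this study, we prove such a limit for the noisy mean-field version of the model in [1], and we design a controller that nearly attains it. For a large number $k$ of initially mixed targets and a shepherd of strength $\gamma$, the conclusions are as follows.

- Separation is impossible for $1\le\gamma\le c\log k$ and possible for $\gamma\ge C\log k$. A strong shepherd can therefore select $e^{\Theta(\gamma)}$ sheep, however large the swarm is.
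- Above the threshold, the minimal time lies between $ck/\gamma^6$ and $Ck\log(k\gamma)$. If $\gamma$ is polylogarithmic in $k$, fetching the targets one by one is optimal up to logarithmic factors.

The main new step is a law of large numbers for particles in a common field that may depend arbitrarily on their past. Its error grows only like the square root of time. We combine it with a mixing estimate based on Nash's method of comparing entropy and moments [10]. The controller uses two known ideas: one fast agent can imitate many [5], and a distribution of leaders can be computed from a desired force [7].

Section II states the problem, Section III proves the limit, and Section IV constructs the controller.

## II. Problem Statement

Let $x_i(t)\in\mathbb R^2$, $1\le i\le N$, be the positions of the sheep, $\bar x$ their centroid, and $y(t)$ the position of the shepherd. We assume that

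$$dx_i=\Big[\bar x-x_i+\frac{m_b}{N}\sum_{j}\phi_b(x_i-x_j)+\gamma\,\phi_y(x_i-y)\Big]dt+\sqrt2\,dB_i, \tag{1}$$

where the $B_i$ are independent planar Brownian motions. The repulsion functions are those of [1]. They vanish at $0$ and are otherwise given by

$$\phi_b(x)=\frac{x}{|x|^2}\chi_b(|x|),\qquad \phi_y(x)=\frac{x}{|x|^2}\chi_y(|x|),$$

$$\chi_b(r)=\min\{1,r/\ell_b\},\qquad \chi_y(r)=\min\{1,e^{\lambda/\ell_y-\lambda/r}\}.$$

Both are bounded, and $\phi_y$ is Lipschitz. Model (1) differs from that of [1] by the noise and by the factor $1/N$ in the forces between sheep. We have chosen units in which the attraction and diffusion coefficients equal one. This introduces the constant $\lambda>0$ and makes $\gamma$ the ratio of the shepherd's gain to the diffusion coefficient.

Throughout, $\gamma\ge1$ and all agents start in the disk $|x|\le R_0$. The positive constants $c,C$ may change from line to line and depend only on $m_b,\ell_b,\ell_y,\lambda,R_0$.

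A *strategy* is a progressively measurable process $y$, together with a solution of (1), on a space whose filtration $(\mathcal F_t)$ satisfies the usual conditions and makes $(B_1,\dots,B_N)$ a Brownian motion. The shepherd may thus observe everything, randomize, and jump.

The targets are $\mathcal T=\{1,\dots,k\}$ with $1\le k\le N/2$, and $\mathcal R$ is the set of remaining sheep. Let $\mu_t^{\mathcal T}$ and $\mu_t^{\mathcal R}$ be the empirical probability measures of the two groups. Let $g_a$ be the centered Gaussian density with covariance $a$ times the identity. We define the *selectivity* by

$$\mathcal S(t)=\tfrac12\big\|g_1*(\mu_t^{\mathcal T}-\mu_t^{\mathcal R})\big\|_1\in[0,1].$$

It is the largest difference between the proportions of the two groups in any region, at unit resolution.

**Problem 1.** Determine for which $k$ and $\gamma$ some strategy achieves $\mathbb E\,\mathcal S(t)\ge1/2$ at a time $t\ge1$. Estimate the infimum $T^*$ of such times.

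*Remark 1.* Sheep with distinct initial positions almost surely never collide, under any strategy. Indeed, $x_i-x_j$ is a planar Ornstein–Uhlenbeck process with an additional bounded drift, so it avoids $0$ by Girsanov's theorem.

## III. Limit of Selective Guidance

The following theorem is our main result. Its hypothesis holds, for example, if the initial positions are arbitrary and the labels are assigned uniformly at random.

**Theorem 1.** *Suppose that $(x_1(0),\dots,x_N(0))$ is exchangeable. Then, for every strategy and every $t\ge1$,*

$$\mathbb E\,\mathcal S(t)\le C(\gamma+\log2k)^3\sqrt{\frac{\min\{t,\ e^{C\gamma}\log2k\}}{k}}. \tag{2}$$

Let us outline the proof. All sheep feel the same field. If this field were fixed in advance, both groups would be transported by the same Markov kernel and would remain mixed. Proposition 6 shows that this stays approximately true although the field reacts to the noise. Proposition 7 shows that the kernel forgets its initial state in time $e^{C\gamma}$, so that errors cannot accumulate for longer.

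We write $\mu(h)=\int h\,d\mu$, and $\mu K$ for the image of a measure under a kernel. Relative entropy is denoted by $\mathrm{KL}$. We use Pinsker's inequality $\|\rho-\rho'\|_1^2\le2\,\mathrm{KL}(\rho\|\rho')$.

We first pass to a moving frame, which does not change $\mathcal S$. Let $\dot o=\bar x-o$, $o(0)=0$, and $z_i=x_i-o$. Then

$$dz_i=(-z_i+v_t(z_i))\,dt+\sqrt2\,dB_i, \tag{3}$$

where $v_t(z)=\frac{m_b}N\sum_j\phi_b(z-z_j)+\gamma\phi_y(z+o-y)$. Since $|v_t|\le F:=C\gamma$, we have

$$|z_i(t)|\le R_0+F+|\zeta_i(t)|, \tag{4}$$

where $\zeta_i(t)$ is centered Gaussian with covariance at most the identity. Define the smoothed field

$$b_t=v_t*g_{\eta^2},\qquad \eta=(\gamma k^2)^{-1}.$$

**Lemma 2.** *Let $G=\gamma+m_b$, and let $W=C(\gamma+\log2k)\ge100$ with $C$ large.*

*(a) We have $b_t(z)=\int e^{\mathrm i\xi\cdot z}\beta_t(\xi)w(\xi)\,d\xi$ with $|\beta_t|\le1$. Here $w\ge0$ is deterministic, has finite moments of all orders, and satisfies $\int w\le W$.*

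*(b) We have $\operatorname{div}b_t\ge0$, $|b_t|\le F$, and $|b_t(z)|\le\int|z-z'|^{-1}\nu_t(dz')$ for a positive measure $\nu_t$ of mass $G$.*

*Proof.* The kernel $\phi=x\chi(|x|)/|x|^2$ is the Newtonian field of its divergence $D=\chi'(|x|)/|x|\ge0$, and $|\phi|\le1/|x|$. This gives (b) and $|\hat\phi|=|\hat D|/|\xi|$.

For $\phi_b$, we have $\hat D(\xi)=\frac{2\pi}{\ell_b|\xi|}\int_0^{\ell_b|\xi|}J_0=O(|\xi|^{-1})$, where $J_0$ is the Bessel function. For $\phi_y$, the radial profile of $D$ has bounded variation. Hence $D$ is a signed mixture of indicators of disks of radius at most $\ell_y$, and $\hat D=O(|\xi|^{-3/2})$. We can therefore take

$$w(\xi)=\frac C{|\xi|}\Big[\frac1{1+|\xi|}+\frac{\gamma}{(1+|\xi|)^{3/2}}\Big]e^{-\eta^2|\xi|^2/2},$$

whose integral is at most $C(\gamma+\log(2/\eta))\le W$. ∎

Fix a time window $[t_0,t_0+T]$ with $T\ge1$, and a set $\mathcal B$ of $2k$ sheep.

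**Lemma 3.** *There is a probability measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_{t_0}$, with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CT/k$, under which the sheep in $\mathcal B$ satisfy (3) in the window with $b$ in place of $v$ and with new independent Brownian motions.*

*Proof.* Girsanov's theorem gives such a measure with

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac14\sum_{i\in\mathcal B}\mathbb E\int_{t_0}^{t_0+T}|v_t-b_t|^2(z_i)\,dt.$$

Since $|\phi_b(x)-\phi_b(x')|\le C|x-x'|/|x|$, the function $\phi_b-\phi_b*g_{\eta^2}$ is bounded by $C\min\{1,\eta/|x|\}$. It vanishes at $0$ by oddness. With $\psi(x)=(\eta^2+|x|^2)^{1/2}$, it follows that

$$|v_t-b_t|^2(z_i)\le C\gamma^2\eta^2+\frac{C\eta}N\sum_{j\ne i}\frac1{\psi(z_i-z_j)}.$$

Because $|\nabla\psi|\le1$ and $\Delta\psi\ge1/\psi$, Itô's formula and (4) give $\mathbb E\int_{t_0}^{t_0+T}\psi(z_i-z_j)^{-1}dt\le C\gamma T$. The relative entropy is thus at most $Ck(\gamma^2\eta^2+\gamma\eta)T\le CT/k$. ∎

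Until the end of Proposition 6, we work under $\mathbb Q$ and again write $B_i$ for the Brownian motions. Bound (4) remains valid. Put

$$n=\lceil W^2T\rceil,\qquad \tau=T/n\in[\tfrac12W^{-2},W^{-2}],\qquad t_l=t_0+l\tau,$$

and set $b=0$ after $t_n$. For each realization of $b$, let $K_{s,t}(x,z)$ be the transition density of $dZ=(-Z+b_t(Z))dt+\sqrt2\,dB$, with that realization treated as a deterministic field. Define

$$p^\theta_t(x,z)=g_{\theta(1-e^{-2t})}(z-e^{-t}x).$$

For each $\theta>0$, these kernels form a semigroup. We write $P_t$ for the operator with kernel $p^1_t$.

The kernel $K_{s,t}$ depends on the noise after time $s$, so it cannot be placed inside an Itô integral. We avoid this difficulty as follows. For a random function $u$ and a bounded deterministic function $q\ge0$, write $u\prec q$ if

$$u=\int a_\alpha h_\alpha\,\Pi(d\alpha),$$

where $\Pi$ is a deterministic positive measure of mass at most one, the $h_\alpha$ are deterministic complex functions with $|h_\alpha|\le q$, and the $a_\alpha$ are random scalars with $|a_\alpha|\le1$.

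Let $Z$ be a random finite signed measure such that $\mathbb E|Z(h)|^2\le\varpi(|h|^2)$ for a fixed measure $\varpi$ and all bounded deterministic $h$. Since $|Z(u)|\le\int|Z(h_\alpha)|\,\Pi(d\alpha)$, we obtain

$$u\prec q\quad\Longrightarrow\quad\mathbb E|Z(u)|^2\le\varpi(q^2), \tag{5}$$

however $u$ depends on $Z$.

**Lemma 4.** *(a) If $0<t-s\le2\tau$, then $u_s=K_{s,t}(\cdot,z)$ satisfies*

$$u_s\prec Cp^{1.1}_{t-s}(\cdot,z),\qquad b_s\cdot\nabla u_s\prec CW(t-s)^{-1/2}p^{1.1}_{t-s}(\cdot,z).$$

*(b) If $|x-x'|\le\sqrt\tau$, then $K_{s,s+\tau}(x,z)\ge c\,p^{0.9}_\tau(x',z)$.*

*Proof.* (a) Let $f_s=b_s\cdot\nabla u_s$. Duhamel's formula reads

$$u_s=p^1_{t-s}(\cdot,z)+\int_s^tP_{r-s}f_r\,dr. \tag{6}$$

Iterating it gives

$$f_s=\sum_{j\ge1}\int_{s=s_1<\dots<s_j<t}(b_{s_1}\!\cdot\!\nabla)P_{s_2-s_1}\cdots(b_{s_j}\!\cdot\!\nabla)\,p^1_{t-s_j}(\cdot,z)\,ds_2\cdots ds_j.$$

Insert Lemma 2(a) and expand the scalar products in coordinates. All randomness is then contained in products of components of $\beta$, which have modulus at most one.

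We have $|\nabla_xp^1_r|\le Cr^{-1/2}p^{1.1}_r$. By the semigroup property, each remaining deterministic function is bounded by $C^j\prod_{a=1}^j(s_{a+1}-s_a)^{-1/2}p^{1.1}_{t-s}(\cdot,z)$, where $s_{j+1}=t$. The total weight is at most

$$\sum_{j\ge1}\frac{(CW)^j(t-s)^{j/2-1}}{\Gamma(j/2)}\le CW(t-s)^{-1/2},$$

because $W^2(t-s)\le2$. This proves the claim for $f_s$, and (6) gives the claim for $u_s$.

(b) Let $X_r$ be the Ornstein–Uhlenbeck bridge from $x$ to $z$ in time $\tau$. Its drift is $-X_r+2\Lambda_r$, where $\Lambda_r=\nabla_x\log p^1_{\tau-r}(X_r,z)$. The vector $\Lambda_r$ is Gaussian, with mean of norm at most $C|z-e^{-\tau}x|/\tau$ and variance at most $C/(\tau-r)$.

The ratio $K_{s,s+\tau}(x,z)/p^1_\tau(x,z)$ is the bridge expectation of the Girsanov density. By Jensen's inequality, its logarithm is at least

$$-W\int_0^\tau\mathbb E|\Lambda_r|\,dr-\frac{W^2\tau}4\ge-C-C\,\frac{|z-e^{-\tau}x|}{\sqrt\tau}.$$

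The smaller variance of $p^{0.9}_\tau$ absorbs both this linear term and the shift from $x$ to $x'$. ∎

Tile the plane with squares $Q$ of side $\sqrt\tau$ and centers $c_Q$, and put $q_Q=p^{0.9}_{2\tau}(c_Q,\cdot)$. Fix $\mathcal A\subset\mathcal B$ with $|\mathcal A|=k$. For $0\le l<n$, let $\mathcal A_{l,Q}$ consist of the $n_{l,Q}$ sheep of $\mathcal A$ that lie in $Q$ at time $t_l$. Their error in one step is

$$E_{l,Q}(z)=\sum_{i\in\mathcal A_{l,Q}}\big[K_{t_{l+1},t_{l+2}}(z_i(t_{l+1}),z)-K_{t_l,t_{l+2}}(z_i(t_l),z)\big].$$

**Lemma 5.** $\mathbb E\big[\int E_{l,Q}^2/q_Q\;\big|\;\mathcal F_{t_l}\big]\le Cn_{l,Q}$.

*Proof.* We shift $t_l$ to $0$ and condition all expectations on the past at that time. Let $\mu_s=\sum_{i\in\mathcal A_{l,Q}}\delta_{z_i(s)}$. For $s\le\tau$, define the finite signed measure

$$Z_s(h)=\mu_s(h)-\mu_0(P_sh)-\int_0^s\mu_r(b_r\cdot\nabla P_{s-r}h)\,dr.$$

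Let $h$ be deterministic, real, and smooth, and put $h_r=P_{s-r}h$. Itô's formula gives $Z_s(h)=\sqrt2\sum_i\int_0^s\nabla h_r(z_i)\cdot dB_i$. It also gives, with all functions evaluated at $z_i(r)$,

$$\frac d{dr}\mathbb Eh_r^2=2\mathbb E|\nabla h_r|^2+2\mathbb E[h_r\,b_r\cdot\nabla h_r]\ge\mathbb E|\nabla h_r|^2-W^2\mathbb Eh_r^2.$$

Multiplying by $e^{W^2r}$, integrating, and using the Itô isometry, we obtain

$$\mathbb E|Z_s(h)|^2\le2e\,\mathbb E\mu_s(|h|^2). \tag{7}$$

This extends to bounded complex $h$ by approximation.

Now let $u_s=K_{s,2\tau}(\cdot,z)$ and $f_s=b_s\cdot\nabla u_s$. Then $u_s=P_{\tau-s}u_\tau+\int_s^\tau P_{r-s}f_r\,dr$. The definition of $Z$ and Fubini's theorem give the pathwise identity

$$E_{l,Q}(z)=\mu_\tau(u_\tau)-\mu_0(u_0)=Z_\tau(u_\tau)+\int_0^\tau Z_s(f_s)\,ds.$$

Put $\Phi_s(z)=\sum_i\mathbb E\,p^{1.1}_{2\tau-s}(z_i(s),z)^2$. By (5), (7), and Lemma 4(a),

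$$\mathbb EE_{l,Q}(z)^2\le C\Phi_\tau(z)+\frac C\tau\int_0^\tau\Phi_s(z)\,ds.$$

It remains to show that $\int\Phi_s/q_Q\le Cn_{l,Q}$. We use

$$\int\frac{g_a(z-x)^2}{g_{a'}(z)}\,dz=\frac{a'^2}{a(2a'-a)}\exp\frac{|x|^2}{2a'-a}$$

with $a=1.1(1-e^{-2(2\tau-s)})$, $a'=0.9(1-e^{-4\tau})$, and $|x|\le|z_i(s)-e^{-s}c_Q|$. Since $\tau\le10^{-4}$, we have $2a'-a\ge2.7\tau+2.2s\ge4.9s$, and the prefactor is bounded.

The vector $z_i(s)-e^{-s}c_Q$ differs by at most $2\sqrt\tau$ from a centered Gaussian $\zeta$ with variance at most $2s$ in each coordinate. Hence $|x|^2\le C\tau+1.1|\zeta|^2$. The claim follows from $\mathbb E\exp(1.1|\zeta|^2/(4.9s))\le(1-4.4/4.9)^{-1}$. ∎

Adding these errors by the triangle inequality would give a bound linear in $T$. The next proposition gives $\sqrt T$. The reason is that a local error matters only where the test function varies, and diffusion dissipates that variation.

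**Proposition 6.** *The measures $\mu_l=\sum_{i\in\mathcal A}\delta_{z_i(t_l)}$ satisfy*

$$\mathbb E_{\mathbb Q}\big\|\mu_nP_\tau-\mu_0K_{t_0,t_n}P_\tau\big\|_1\le CW^3\sqrt{kT}.$$

*Proof.* Sums over $(l,Q)$ run over the pairs with $n_{l,Q}>0$. Define

$$\Xi^2=\sum_{l,Q}\frac1{n_{l,Q}}\int\frac{E_{l,Q}^2}{q_Q}.$$

By (4), at each time the expected number of sheep of $\mathcal A$ outside a disk of radius $CW$ is at most one. That disk meets at most $CW^4$ squares, and $n\le2W^2T$. Lemma 5 therefore gives $\mathbb E\,\Xi^2\le CW^6T$.

The rest of the argument is pathwise. Write $K_l=K_{t_l,t_{l+1}}$, so that $K_n=P_\tau$. Take any real function $u_{n+1}$ with $|u_{n+1}|\le1$, and set

$$u_l=K_lu_{l+1},\qquad V^2=\sum_{l,Q}n_{l,Q}\operatorname{Var}_{q_Q}(u_{l+2}).$$

Let $E_l=\sum_QE_{l,Q}=(\mu_{l+1}-\mu_lK_l)K_{l+1}$. Each $E_{l,Q}$ has integral zero, and $\operatorname{Var}(u^2)\le4\operatorname{Var}(u)$ when $|u|\le1$. The Cauchy–Schwarz inequality thus gives

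$$|\mu_n(u_n)-\mu_0(u_0)|=\Big|\sum_lE_l(u_{l+2})\Big|\le\Xi V,\qquad\Big|\sum_lE_l(u_{l+2}^2)\Big|\le2\Xi V. \tag{8}$$

To bound $V$, consider $e_l=\mu_l(K_l(u_{l+1}^2))\in[0,k]$. We have

$$e_{l+1}-e_l=E_l(u_{l+2}^2)+\mu_l(D_l),\qquad D_l(x)=\int K_l(x,x')\operatorname{Var}_{K_{l+1}(x',\cdot)}(u_{l+2})\,dx'. \tag{9}$$

Let $Y_1,Y_2$ be the first two steps of the Gaussian chain with kernel $p^{0.9}_\tau$ started at $c_Q$. Then $Y_2$ has density $q_Q$, and the squared correlation of $Y_1$ and $Y_2$ in each coordinate is at most $1/2$. Gebelein's inequality [11] gives $\operatorname{Var}\mathbb E[u(Y_2)|Y_1]\le\frac12\operatorname{Var}u(Y_2)$ for every bounded $u$. Together with Lemma 4(b), this shows that for $x\in Q$,

$$D_l(x)\ge c\,\mathbb E\operatorname{Var}\big(u_{l+2}(Y_2)\mid Y_1\big)\ge\frac c2\operatorname{Var}_{q_Q}(u_{l+2}),$$

where the expectation concerns only the chain.

Summing (9) now yields $cV^2\le k+2\Xi V$, so $V\le C(\sqrt k+\Xi)$. Since $u_{n+1}$ was arbitrary, (8) bounds the norm in the proposition by $C\Xi(\sqrt k+\Xi)$. That norm is also at most $2k$, so it is at most $C\sqrt k\,\Xi$. Taking expectations completes the proof. ∎

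We next bound the memory of the kernel. The signs and the decay in Lemma 2(b) are what make the exponent linear in $\gamma$.

**Proposition 7.** *For every deterministic field with the properties in Lemma 2,*

$$\|K_{s,t}(x,\cdot)-K_{s,t}(x',\cdot)\|_1\le C(1+|x|+|x'|)\exp\big(-e^{-C\gamma}(t-s)\big).$$

*Proof.* Take $s=0$, put $V_0=2(F+2)$, and first assume $|x|\le4V_0$. We compare $\kappa_t=K_{0,t}(x,\cdot)$ with a diffusion whose temperature is raised gradually. Let

$$\Theta=300G,\qquad\theta(t)=\min\{\Theta,e^{(t-1)_+/2}\},\qquad T_1=1+2\log\Theta.$$

Let $\rho_t$ solve $\partial_t\rho=\theta\Delta\rho-\operatorname{div}((b-z)\rho)$ with $\rho_0=\delta_x$. Define

$$H=-\int\rho\log\rho,\qquad I=\int\frac{|\nabla\rho|^2}\rho,\qquad r^2=\int|z|^2\rho,\qquad J(t)=\int_1^t\theta^2I.$$

The drift has bounded spatial derivatives of every positive order. For $t>0$, both densities therefore have two-sided Gaussian bounds and logarithmic derivatives of polynomial growth, which justifies the calculations below.

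We have $\rho_1=\kappa_1$ and, as in [12],

$$\frac d{dt}\mathrm{KL}(\rho\|\kappa)=-\int\rho\Big|\nabla\log\frac\rho\kappa\Big|^2-(\theta-1)\int\nabla\rho\cdot\nabla\log\frac\rho\kappa\le\frac{\theta^2I}4. \tag{10}$$

*Step 1: the cost of heating is $O(\gamma)$.* Since $\operatorname{div}b\ge0$, we have $H'\ge\theta I-2$. Stam's inequality $Ie^H\ge4\pi e$ (see [13]) gives $(e^H)'\ge4\pi e\theta-2e^H$. Integrating over $[t-1,t]$ shows that $Y:=H-\log\theta\ge0$ for $t\ge1$. Moreover, $\theta I\le Y'+5/2$. Integration by parts and $\theta'Y\ge0$ then give

$$J(t)\le\theta(t)Y(t)+\frac52\int_1^t\theta. \tag{11}$$

Next, $r\sqrt I\ge-\int z\cdot\nabla\rho=2$. Since $|z-z'|^{-1}$ is the divergence of a unit vector field, Lemma 2(b) and integration by parts give

$$\int z\cdot b\,\rho\le G\int\big|\nabla(|z|\rho)\big|\le G(1+r\sqrt I)\le\tfrac32Gr\sqrt I. \tag{12}$$

From $(r^2)'=-2r^2+4\theta+2\int z\cdot b\,\rho$, we obtain $r'\le-r+2\Theta\sqrt I$. On $[1,T_1]$, we have $e^{t-T_1}=(\theta/\Theta)^2$, and this function has integral at most one. Also $r(1)\le C\gamma$. Hence

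$$r(T_1)\le\frac{r(1)}{\Theta^2}+2\int_1^{T_1}\frac\theta\Theta\,\theta\sqrt I\le C+2\sqrt{J(T_1)}.$$

Gaussians maximize entropy for a given second moment, so $Y\le\log(\pi er^2/\theta)$. By (11), the ratio $j=J(T_1)/\Theta$ satisfies $j\le5+\log(\pi e(C+2\sqrt j)^2)$. Thus $j\le C$ and $r(T_1)^2\le C\Theta$.

*Step 2: the heated law approaches a fixed Gaussian.* For $t\ge T_1$, let

$$M=\mathrm{KL}(\rho\|g_\Theta)=-Y+\frac{r^2}{2\Theta}+\log2\pi,\qquad\tilde I=\int\rho\Big|\nabla\log\frac\rho{g_\Theta}\Big|^2=I-\frac4\Theta+\frac{r^2}{\Theta^2}.$$

Step 1 gives $M(T_1)\le C$. By (12) and the Gaussian logarithmic Sobolev inequality $M\le\Theta\tilde I/2$ [13],

$$M'\le-\Theta\tilde I+\frac{3G}{2\Theta}r\sqrt I\le-\Theta\tilde I+\frac{3G}4\Big(\tilde I+\frac4\Theta\Big)\le-M+0.01.$$

Hence $M(T_2)\le0.02$ at a time $T_2=T_1+C$ independent of $x$ and $b$. The bound $Y\le\log(\pi er^2/\Theta)$ then forces $Y(T_2)\le C$. By (10) and (11), $\mathrm{KL}(\rho_{T_2}\|\kappa_{T_2})\le C\gamma$.

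*Step 3: coupling.* Let $\tilde\rho,\tilde\kappa$ be the corresponding densities for a second point $|x'|\le4V_0$, and evaluate all densities at $T_2$. Pinsker's inequality gives $\int\min\{\rho,\tilde\rho\}\ge0.8$. Since $\int\rho\log_+(\rho/\kappa)\le\mathrm{KL}(\rho\|\kappa)+1$, the set $\{\rho>e^{C\gamma}\kappa\}$ has $\rho$-mass at most $0.1$ for large $C$. The same holds for $\tilde\rho$. Therefore

$$\int\min\{\kappa,\tilde\kappa\}\ge\alpha:=0.6\,e^{-C\gamma}.$$

We finish with the weighted distance of Hairer and Mattingly [14]. For arbitrary $x,x'$, couple the two laws maximally over a time $T_2$. The quantity $V=|x|+|x'|$ is replaced by one of mean at most $V/2+V_0$. Consider

$$\mathbf 1_{x\ne x'}\Big(1+\frac{\alpha V}{2V_0}\Big).$$

Its mean contracts by the factor $1-\alpha/2$ if $V\le4V_0$, by the overlap above. It contracts by $1-\alpha/6$ if $V>4V_0$, because then $V/2+V_0\le3V/4$. Iteration proves the proposition, since $\alpha/(6T_2)\ge e^{-C\gamma}$ for a larger $C$. ∎

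*Proof of Theorem 1.* The measure $\mu^{\mathcal R}$ is the average of the empirical measures of the $k$-element subsets of $\mathcal R$. By convexity, it suffices to fix one such subset $\mathcal T'$ and to bound $\mathbb E\|g_1*\sigma_t\|_1$, where

$$\sigma_s=\frac1k\Big(\sum_{i\in\mathcal T}\delta_{z_i(s)}-\sum_{i\in\mathcal T'}\delta_{z_i(s)}\Big).$$

Let $T_\gamma=e^{C\gamma}\log2k\ge1$, with $C$ at least the constant in Proposition 7. Take $T=\min\{t,T_\gamma\}$, $t_0=t-T$, and $\mathcal B=\mathcal T\cup\mathcal T'$.

Up to a dilation, $P_\tau$ is convolution with $g_{e^{2\tau}-1}$. Hence $\|g_1*\sigma_t\|_1\le\|\sigma_tP_\tau\|_1\le2$. Lemma 3, Pinsker's inequality, and Proposition 6 for $\mathcal T$ and $\mathcal T'$ give

$$\mathbb E_{\mathbb P}\|g_1*\sigma_t\|_1\le CW^3\sqrt{T/k}+\mathbb E_{\mathbb Q}\|\sigma_{t_0}K_{t_0,t}\|_1.$$

If $T=T_\gamma$, apply Proposition 7 to each realization of $b$. By (4), the last term is at most $C\gamma/k$.

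Otherwise $t_0=0$, and the last term is at most $\mathbb E_{\mathbb Q}\|\sigma_0K_{0,\tau}\|_1$. Pair each $i\in\mathcal T$ with a different $i'\in\mathcal T'$. By exchangeability, the differences $h(z_i(0))-h(z_{i'}(0))$ are orthogonal for deterministic $h$. Thus $\mathbb E|\sigma_0(h)|^2\le\frac4k\mathbb E|h(z_1(0))|^2$. By (5) and Lemma 4(a),

$$\mathbb E_{\mathbb Q}|\sigma_0K_{0,\tau}(z)|^2\le\frac Ck\,\mathbb E\,p^{1.1}_\tau(z_1(0),z)^2.$$

The Cauchy–Schwarz inequality with the weight $(1+|z|)^3$ gives $\mathbb E_{\mathbb Q}\|\sigma_0K_{0,\tau}\|_1\le C/\sqrt{k\tau}\le CW/\sqrt k$. In both cases, (2) follows. ∎

*Remark 2.* The same proof applies to any number of shepherds whose positive strengths add up to $\gamma$.

## IV. Control Design

We now design a controller that fetches the targets one at a time. A repelling line follows the current target, so that the other sheep fall away to both sides. The target then moves to the origin while the others are held in two wells.

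Let $L$ be a large length with $L^2$ an integer. The desired velocity of a sheep at $x$ is $\kappa(LA(x/L)-x)$, where $\kappa$ is a small constant and $A=\nabla\Psi$ for a smooth $\Psi$ supported in $|X|\le10$. Superscripts denote coordinates. We use three types of field.

- **Gathering.** $A=(0,3)$ for $|X|\le5$.
- **Isolation at $p\in\mathbb R$.** $A(X)=(s_1(X^1-p),s_2(X^2))$ for $|X|\le5$. Here $s_1$ is smooth, odd, and nondecreasing, with $s_1(d)=2d$ for $|d|\le0.4$ and $s_1(d)=1$ for $d\ge0.6$. The smooth function $s_2$ equals $0$ on $(-\infty,1]$ and $3$ on $[2,\infty)$.
- **Delivery.** $A=a_\pm$ within distance $1/4$ of $a_\pm=(\pm1,3)$, and $A=0$ at distance more than $1/2$ from both points.

We obtain $\Psi$ by multiplying antiderivatives by fixed cutoffs. For isolation, we use the antiderivative that vanishes at the origin. The fields are then bounded by an absolute constant $a_0\ge3$ and are uniformly Lipschitz in $(X,p)$. Choose $\kappa\in(0,1/2]$ with $\kappa|\Delta\Psi|\le1$ for all these $\Psi$. Put $R_1=a_0+10$, and assume

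$$3R_1L\le\sqrt\gamma. \tag{13}$$

Let $\mathcal D$ be the disk with center $\bar x/(1-\kappa)$ and radius $\sqrt{\gamma/(1-\kappa)}$. If $|\bar x|\le R_1L$, then $\mathcal D$ contains the disk $|x|\le R_1L$, and

$$\varrho(y)=\frac1{2\pi\gamma}\big[2(1-\kappa)\mathbf 1_{\mathcal D}(y)+\kappa(\Delta\Psi)(y/L)\big]$$

is a probability density. On $\mathcal D$, the convolution of $\gamma\varrho$ with $x/|x|^2$ equals $(1-\kappa)x-\bar x+\kappa LA(x/L)$. Since $\gamma\varrho\le1$ and $\phi_y-x/|x|^2$ is integrable,

$$\bar x-x+\gamma(\phi_y*\varrho)(x)=\kappa(LA(x/L)-x)+O(1)\qquad(|x|\le R_1L). \tag{14}$$

**Schedule.** Gather for time $L^2$. Then perform rounds $j=1,\dots,k$. In round $j$, isolate at $p=x_j^1/L$ for time $2L^2$, and deliver for time $L^2$. The total time is $T=(3k+1)L^2$.

**Motion of the shepherd.** At each multiple of $\delta=1/\lceil\gamma^3\rceil$, the shepherd measures $\bar x$ and the position of the current target. If $|\bar x|>R_1L$, it rests for one period. Otherwise it computes $\varrho$ and covers $[-3\sqrt\gamma,3\sqrt\gamma]^2\supset\mathcal D$ with a grid of squares of side $1/\gamma$. It visits their centers row by row, using a total travel time $\delta/\gamma$. It divides the rest of the period among the centers in proportion to the $\varrho$-masses of the squares. The tour has length $O(\gamma^2)$, so the speed is $O(\gamma^6)$.

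In each period, the drift in (1) is linear plus bounded, so the closed-loop system has a solution by Girsanov's theorem.

**Theorem 8.** *There are constants $C_1,C_2$ with the following property. Let $0<\varepsilon\le1/2$, $\gamma\ge C_2\log(2k/\varepsilon)$, and $L^2=\lceil C_1\log(k\gamma/\varepsilon)\rceil$. For any initial positions in $|x|\le R_0$ and each $i_0\in\mathcal R$, the controller achieves*

$$\mathbb P\Big(\max_{j\in\mathcal T}|x_j(T)|\le L/10\ \text{ and }\ |x_{i_0}(T)|\ge2L\Big)\ge1-\varepsilon. \tag{15}$$

*In particular, $\mathbb E\,\mathcal S(T)\ge1-3\varepsilon$.*

*Proof.* We choose $C_1$ large, and then $C_2$ so large that (13) holds. The constants below do not depend on $C_1$ or $C_2$.

*Step 1: a good event.* Fix a small constant $c_0$. Call a path on $[0,T]$ *good* if its increments are at most $c_0L$ over times at most $1$, and at most $1/\gamma$ over times at most $\delta$. Call sheep $i$ good if $B_i$ is good. Since $\gamma\ge L^2$, each $B_i$ fails to be good with probability at most $p_0=CTe^{-cL^2}$. The same holds for the average $\bar B$ of all the $B_i$.

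The process $x_i-\bar x$ has drift $-(x_i-\bar x)+O(\gamma)$. Hence $M_i=\sup_{t\le T}|x_i-\bar x|$ satisfies $\mathbb EM_i^2\le C\gamma^2T$. Let $\mathcal I=\mathcal T\cup\{i_0\}$. Let $\mathcal G$ be the event that $\bar B$ and all sheep in $\mathcal I$ are good and that

$$\frac1N\sum_{i\text{ not good}}(2+M_i)\le1.$$

The Markov and Cauchy–Schwarz inequalities give $\mathbb P(\mathcal G^c)\le(k+2)p_0+C\gamma\sqrt{Tp_0}$. On $\mathcal G$, at least half of the sheep are good, and their centroid stays within distance $2$ of $\bar x$.

*Step 2: the effective dynamics.* Consider the period starting at a sampling time $s$. Let $\bar f(x)$ be the average of $\gamma\phi_y(x-y(t))$ over this period. If $|\bar x(s)|\le R_1L$, then $\bar f=\gamma\phi_y*\varrho+O(1)$, because $\phi_y$ is bounded and Lipschitz. On this period, define

$$\omega_i(t)=\int_s^t\big[\gamma\phi_y(x_i(s)-y(r))-\bar f(x_i(s))\big]dr.$$

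This process is adapted, continuous, zero at the sampling times, and $O(\gamma^{-2})$. Put $X_i=(x_i-\omega_i)/L$. Let $A_t$ be the scheduled field, where during isolation we use the current value $p=X_j^1(t)$. Define the adapted error $e_i$ by

$$dX_i=\kappa(A_t(X_i)-X_i)\,dt+L^{-1}(e_i\,dt+\sqrt2\,dB_i). \tag{16}$$

We claim that on $\mathcal G$, every good sheep satisfies $|e_i|\le C$ on $[0,T]$. First consider the times before any good sheep reaches $|x|=(a_0+2)L$. Then $|\bar x|\le R_1L$. The good sheep and $\bar x$ have drifts $O(\gamma)$, so they move by $O(1/\gamma)$ within a period. The drift of $x_i-\omega_i$ is therefore $\bar x(s)-x_i(s)+\bar f(x_i(s))+O(1)$. Now (14) and the Lipschitz property of $A$ give $|e_i|\le C$.

For the same times, integration by parts on unit intervals shows that

$$\zeta_i(t)=L^{-1}\int_0^te^{-\kappa(t-r)}(e_i\,dr+\sqrt2\,dB_i)$$

satisfies $|\zeta_i|\le C/L+Cc_0\le0.01$, for small $c_0$ and large $L$. Hence $U_i=X_i-\zeta_i$ obeys

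$$\dot U_i=\kappa(A_t(X_i)-U_i),\qquad|X_i-U_i|\le0.01. \tag{17}$$

As $|U_i(0)|\le1$, we have $|U_i|\le a_0$. No good sheep can thus reach $|x|=(a_0+2)L$, and both the claim and (17) hold on all of $[0,T]$.

*Step 3: the rounds.* Say that round $j$ *succeeds* if, for every $i\in\mathcal I\setminus\{j\}$, the difference $D=X_i^1-X_j^1$ satisfies $|D|\ge0.4$ at some time in the first half of the isolation phase. Suppose that $\mathcal G$ holds and all earlier rounds have succeeded. We show by induction that, at the start of each round, the sheep of $\mathcal I$ satisfy

$$|U_i^1|\le1,\qquad\begin{cases}|U_i^2|\le0.01&\text{for the targets of earlier rounds},\\|U_i^2-3|\le0.01&\text{otherwise.}\end{cases} \tag{18}$$

By (17), gathering establishes (18) when $L$ is large, and isolation preserves it. Since $s_1(0)=0$, the current target ends isolation with $|U_j^1|\le0.01$.

Suppose that $D\ge0.4$ at some time in the first half. The negative case is symmetric. The difference $\tilde D=U_i^1-U_j^1$ satisfies $|\tilde D-D|\le0.02$ and $\dot{\tilde D}=\kappa(s_1(D)-\tilde D)$. This derivative is at least $0.1\kappa$ while $0.38\le\tilde D\le0.62$. After a time $3/\kappa$, we therefore have $s_1(D)=1$ for the rest of the phase, and $U_i^1$ ends within $0.01$ of $1$.

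In a successful round, each undelivered sheep of $\mathcal I$ other than $j$ thus starts the delivery phase within $0.02$ of $a_+$ or $a_-$. Its $U_i$ moves straight toward that point. For the targets $1,\dots,j$, the segment from $U_i$ to the origin stays at distance more than $0.9$ from $a_\pm$. They feel $A=0$ and end within $0.01$ of the origin. This proves (18) for the next round. After $k$ successful rounds, it gives the event in (15).

*Step 4: the probability of failure.* Suppose that $\mathcal G$ holds and that round $j$ is the first to fail, because of sheep $i$. By (16), throughout the first half of isolation, the process $Z=LD$ satisfies

$$dZ=(\kappa Z+e)\,dt+2\,d\beta,\qquad|e|\le C_3,\qquad|Z|<0.4L,$$

where $\beta$ is a scalar Brownian motion. On the whole probability space, let $\varsigma$ be the first time, counted from the start of the phase, at which $|Z|\ge0.4L$ or the drift of $Z$ differs from $\kappa Z$ by more than $C_3$. It suffices to bound $\mathbb P(\varsigma\ge L^2)$.

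Let $\psi$ solve $2\psi'+(\kappa r-C_3)\psi=1$ on $r\ge0$ with $\psi(0)=0$. Variation of constants gives $0\le\psi(r)\le C/(1+r)$. For a small constant $\epsilon>0$, the $C^2$ function $V(z)=\exp(-\epsilon\int_0^{|z|}\psi)$ satisfies $(1+|z|)^{-1}\le V\le1$ and

$$2V''+(\kappa z+e)V'\le(2\epsilon^2\psi^2-\epsilon)V\le-\frac\epsilon2V\qquad(|e|\le C_3).$$

Thus $e^{\epsilon t/2}V(Z)$, stopped at $\varsigma$, is a supermartingale, and $\mathbb P(\varsigma\ge L^2)\le(1+L)e^{-\epsilon L^2/2}$.

We sum over the $k^2$ pairs $(i,j)$ and add $\mathbb P(\mathcal G^c)$. The total is at most $C(k\gamma L)^Ce^{-cL^2}$, which is at most $\varepsilon$ for large $C_1$. This proves (15). Testing $\mathcal S$ with the disk $|x|\le L$ gives $\mathbb E\,\mathcal S(T)\ge1-2\varepsilon-2e^{-0.4L^2}\ge1-3\varepsilon$. ∎

*Remark 3.* For $k=1$, Theorem 8 extracts a single target with a strength, speed, and time independent of $N$. Replacing $\varepsilon$ by $\varepsilon/N$ shows that $\gamma\ge C\log(N/\varepsilon)$ suffices to place every sheep correctly with probability at least $1-\varepsilon$.

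The two theorems together answer Problem 1.

**Corollary 9.** *Suppose that the initial positions are exchangeable. There are constants $c,C,k_0$ such that, for all $k\ge k_0$ and $N\ge2k$:*

*(a) If $1\le\gamma\le c\log k$, then $\mathbb E\,\mathcal S(t)\le k^{-1/5}$ for every strategy and every $t\ge1$. In particular, $T^*=\infty$.*

*(b) If $\gamma\ge C\log k$, then $ck/\gamma^6\le T^*\le Ck\log(k\gamma)$.*

*Proof.* For (a), choose $c$ so that $e^{C\gamma}\le\sqrt k$ in (2). The right-hand side of (2) is then $O(k^{-1/4}\log^{7/2}k)$. For (b), inequality (2) gives $\mathbb E\,\mathcal S(t)\le C\gamma^3\sqrt{t/k}$, which yields the lower bound. Theorem 8 with $\varepsilon=1/6$ yields the upper bound. ∎

## V. Conclusion and Future Works

For a noisy mean-field swarm, we have shown that separating $k$ initially mixed targets requires a strength of order $\log k$, and that a strength of this order suffices. At that strength, a controller that measures only the centroid and one target at a time is as fast, up to logarithmic factors, as any strategy with full information and unlimited speed.

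The constants in the two threshold bounds do not match, and it remains open whether the threshold is sharp. The power $\gamma^6$ in the time bound and the speed of our shepherd have not been optimized. Our results also leave open the case in which the forces between sheep are not divided by $N$, as well as the global convergence of the deterministic controller of [1].

## References

[1] Y. Deng, A. Li, M. Ogura, and N. Wakamiya, "Collision-free shepherding control of a single target within a swarm," arXiv:2306.12044, 2023.

[2] Y. Deng, M. Ogura, A. Li, and N. Wakamiya, "Shepherding control for separating a single agent from a swarm," arXiv:2209.09411, 2022.

[3] N. K. Long, K. Sammut, D. Sgarioto, M. Garratt, and H. A. Abbass, "A comprehensive review of shepherding as a bio-inspired swarm-robotics guidance approach," *IEEE Trans. Emerging Topics in Computational Intelligence*, vol. 4, pp. 523–537, 2020.

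[4] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robotics*, vol. 35, pp. 847–860, 2019.

[5] J. Dorsz and O. Glass, "Exact controllability of the vortex system by means of a single vortex," arXiv:2209.06483, 2022.

[6] A. Lama and M. di Bernardo, "Shepherding and herdability in complex multiagent systems," *Physical Review Research*, vol. 6, L032012, 2024.

[7] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Automatic Control*, vol. 70, pp. 6783–6798, 2025.

[8] F. J. Cao, L. Dinis, and J. M. R. Parrondo, "Feedback control in a collective flashing ratchet," *Physical Review Letters*, vol. 93, 040603, 2004.

[9] N. Rupprecht and D. C. Vural, "Maxwell's demons with finite size and response time," arXiv:1903.05724, 2019.

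[10] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *American Journal of Mathematics*, vol. 80, pp. 931–954, 1958.

[11] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, pp. 364–379, 1941.

[12] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, "Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations," *Journal of Functional Analysis*, vol. 271, pp. 1262–1300, 2016.

[13] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011, pp. 109–117.
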